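# Privacy Breaches from Short Background Knowledge under Repeated Observations

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much background knowledge an adversary needs to breach almost every individual in an $n$-bit database that it observes repeatedly through differentially private mechanisms. The knowledge is a *hint* of $b$ nats, computed from the database by a function of the adversary's choice. The observations have total budget $\rho$, in the sense of zero-concentrated differential privacy (zCDP).

We first show that a hint of $O(1+\epsilon^2/\rho)$ nats lets adaptive Gaussian or one-bit observations simulate any $\epsilon$-differentially private mechanism with finite range, up to error $e^{-\Omega(b)}$. Thus, for every fixed $\rho>0$, a hint of length independent of $n$ lets a computationally unbounded adversary recover 99% of the database. For product priors we prove a converse, which shows that the dependence on $\epsilon^2/\rho$ is optimal.

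We next determine the role of adaptivity. For a uniform database, fixed $\rho\le1/100$, and $R$ rounds of Gaussian or sufficiently weak observations, the hint needed for 99% recovery has order $n^{2^{-R}}$.

Finally, for fixed $\rho$ and general $\rho$-zCDP mechanisms, exact recovery of a uniform database has a sharp threshold at $\ln^2n/(2\rho)$ nats. Below the threshold we find the exact exponent of the success probability.

**Keywords:** Foundations of security, quantitative information flow, differential privacy, background knowledge, composition.

## 1 Introduction

Differential privacy (DP) [10] compares the behavior of a mechanism on adjacent databases. What it guarantees about an adversary's beliefs depends on what the adversary already knows. Boreale and Paolini [3] describe the two extremes. Under product priors, $\epsilon$-DP is equivalent to the absence of breaches of level $\epsilon$ about individuals. Under arbitrary priors, the level can approach $n\epsilon$. The second extreme involves an adversary who has excluded all databases but two, and so knows nearly everything in advance. This leaves open whether a *small amount* of knowledge can do serious harm.

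The same paper studies how breaches grow under repeated observations. For independent individuals, the composition theorems [11,12,4] give a reassuring answer. If each of $k$ observations provides $\epsilon_0$-DP, the relevant quantity is the budget $\rho=k\epsilon_0^2/2$. For small $\rho$, typical breaches have level $O(\sqrt\rho)$, whether or not the observations are adaptive.

We study the two issues together. The adversary obtains a hint of $b$ nats, for instance a short exact statistic, and then spends a budget $\rho$ on observations. Under a product prior, the hint alone reveals at most $b/n$ nats about the average individual, and the observations alone reveal at most $\rho$. We examine their combination along three dimensions.

1. The level of the breach suffered by a typical individual.
2. Adaptive vs. independent observations.
3. The probability of guessing the whole database, that is, min-entropy leakage.

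Our main results are as follows.

- A hint of $O(1+\epsilon^2/\rho)$ nats lets adaptive observations simulate any $\epsilon$-DP mechanism with finite range, on every input (Theorem 1). The hint length depends on neither the database size nor the range. In particular, a constant-length hint and an arbitrarily small constant budget permit 99% reconstruction, which is blatant non-privacy in the spirit of [7]. The queries may take exponential time.
- Under product priors, no $\rho$-zCDP mechanism raises the typical breach level above $O(\rho+\sqrt{\rho b})$, apart from explicit error terms (Theorem 2). For a uniform database, small $\rho,\gamma$ and large $n$, the hint needed to reach error rate $\gamma$ is $\Theta(\ln^2(1/\gamma)/\rho)$. Against a single $\epsilon$-DP release, in contrast, a hint of $o(n)$ nats leaves the typical level at $\epsilon$.
- Suppose there are $R$ rounds, each a Gaussian mechanism or a batch of $\epsilon_0$-DP observations with $\epsilon_0\le1/(4n)$. For fixed $\rho\le1/100$, recovering 99% of a uniform database takes a hint of order $n^{2^{-R}}$ (Theorem 3 and Corollary 2). Independent observations therefore need order $\sqrt n$, and a constant hint needs $\log_2\log_2n-O(1)$ rounds.
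- For fixed $\rho$ and $b=\beta\ln^2n/\rho$, the best probability of guessing a uniform database through a $\rho$-zCDP mechanism is
$$\exp\big(-((\tfrac12-\beta)_+^2+o(1))\ln^2n/\rho\big),$$
and it tends to 1 if $\beta>1/2$ (Theorem 4). For $\rho\le1$, a hint longer by a constant factor allows recovery in polynomial time from Gaussian observations (Proposition 1).

None of this contradicts the composition theorems, since the hint is not private. The results measure how much of the inferential meaning of those theorems survives when a few bits are disclosed by other means.

**Related work** It is well known that correlations and exact statistics can undermine DP [13,3]. For pure DP, max-information bounds compose with short disclosures [8]. For approximate DP, De [6] showed that priors supported on codes can lead to large leakage.

The closest work is that of Rogers, Roth, Smith and Thakkar [17]. They reveal a syndrome of $O(\log n\log(1/\delta)/\epsilon)$ bits and then recover the database with one $(\epsilon,\delta)$-DP mechanism. That mechanism has different supports on adjacent inputs. It therefore satisfies zCDP for no $\rho$, and it cannot be built from pure or Gaussian observations. We borrow from [17] the use of a code as a hint. The new step in our attacks is to let private answers enlarge the distance of the code, which makes later answers cheaper. Theorem 1 also uses exponential races, as in [15], and the idea of querying a margin of stability, which goes back to [9].

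Bun and Steinke [4] bound the mutual information of zCDP by $\rho n$ under product priors and by $\rho n^2$ in general. The min-entropy leakage of pure DP was bounded in [2] and determined in [1]. The case $b=0$ of Theorem 4 is the counterpart for zCDP. Recent work treats the max-information of Gaussian mechanisms on independent records [14], and the reconstruction of a single record under zCDP when the others are fixed [5].

**Structure of the paper** Section 2 introduces the model. Section 3 gives the simulation theorem and its converse. Section 4 compares adaptive and independent observations. Section 5 treats exact recovery. Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Basic terminology

Information is measured in nats. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, and $\Phi$ for the standard normal distribution function. We put $u_+=\max\{u,0\}$.

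Unless stated otherwise, the set of databases is $\mathcal X=\{0,1\}^n$, with Hamming distance $d(\cdot,\cdot)$. Two databases are *adjacent* if their distance is 1. A *mechanism* is a channel $p(y|x)$ with inputs in $\mathcal X$. For continuous outputs, sums are read as integrals.

**Definition 1 (privacy).** A mechanism provides $\epsilon$-DP if $p(y|x)\le e^\epsilon p(y|x')$ for all adjacent $x,x'$ and all $y$. It provides $\rho$-zCDP if, for all adjacent $x,x'$ and all $\lambda>0$,
$$\sum_y p(y|x)^{1+\lambda}p(y|x')^{-\lambda}\le e^{\rho\lambda(1+\lambda)}.\tag{1}$$

### 2.2 Repeated observations

A *round* is a mechanism of one of two kinds.

- A *batch* consists of $k$ observations, conditionally independent given $x$, each with finite range and providing $\epsilon_0$-DP. Its cost is $k\epsilon_0^2/2$. We call it *weak* if $\epsilon_0\le1/(4n)$.
- A *Gaussian round* outputs $F(x)+N(0,\mathrm{Id})$ for a vector-valued function $F$. Its cost is the maximum of $\|F(x)-F(x')\|_2^2/2$ over adjacent $x,x'$.

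The repeated observations of [3] form a single batch. In an *$R$-round interaction with budget $\rho$*, each round may depend on the earlier outputs, and the costs have bounds $\rho_j$, fixed in advance, that sum to at most $\rho$. Every such interaction provides $\rho$-zCDP, and zCDP is preserved by post-processing [4].

### 2.3 Background knowledge

**Definition 2 (attack).** A *$(b,\rho)$-attack* consists of:

- a random seed $\omega$, independent of the database $X$;
- a hint $S=s(\omega,X)$, with values in a fixed set of at most $e^b$ elements;
- for each value of $(\omega,S)$, a mechanism providing $\rho$-zCDP.

The selected mechanism is run on $X$ and outputs $Y$. The adversary's *view* is $V=(\omega,S,Y)$, and its output is a function of $V$. The attack *has $R$ rounds* if all its mechanisms are $R$-round interactions with budget $\rho$.

Each mechanism must be private on all of $\mathcal X$, including the databases that disagree with the hint.

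**Definition 3 (security of an individual).** Fix a prior and an attack. Let $P$ be the joint law of $(X_i,V)$, and let $P^\perp$ be the product of its marginals. Individual $i$ is *$(\epsilon,\delta)$-secure* if every event $E$ satisfies
$$P(E)\le e^\epsilon P^\perp(E)+\delta,\qquad P^\perp(E)\le e^\epsilon P(E)+\delta .$$

For $\delta=0$, this says that the prior and posterior probabilities of each value of $X_i$ differ by a factor of at most $e^\epsilon$. That is the no-breach condition of [3] at the given prior.

## 3 Semantic security under short hints

### 3.1 Simulating a mechanism

The first theorem needs no prior. It holds for any finite connected adjacency graph on $\mathcal X$.

**Theorem 1.** *Let $p(\cdot|\cdot)$ provide $\epsilon$-DP, with $\epsilon>0$ and finite output set $\mathcal Y$. Let $\rho>0$, $R\ge1$ and $z=\max\{2,(\ln|\mathcal Y|)^{2^{-R}}\}$. If*
$$b\ge8000\,(1+\epsilon^2/\rho)\,z,$$
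*there is an $R$-round $(b,\rho)$-attack whose output, for every $x$, is within total variation distance $3e^{-b/6}$ of $p(\cdot|x)$. The rounds can all be Gaussian. Alternatively, for every sufficiently small $\epsilon_0$, they can be batches of one-bit $\epsilon_0$-DP observations.*

The idea is to sample $p(\cdot|x)$ as the winner of a race. The hint selects a race won by a margin of order $b$. With margin $G$, a budget $\rho_j$ buys about $\rho_jG^2/\epsilon^2$ nats about the winner. Each such nat eliminates competitors and adds about one unit to the margin. So the margin is roughly squared in each round, and the costs form a convergent series.

*Proof.* After deleting zero columns, all $p(y|x)$ are positive. Set
$$\kappa=\frac b{3z},\qquad G_j=\kappa\,2^jz^{2^j}\quad(0\le j\le R).$$
Then $\kappa\ge\max\{1,2560\epsilon^2/\rho\}$, and
$$G_0=b/3,\qquad G_{j+1}\ge4G_j,\qquad \frac{G_{j+1}}{G_j^2}=\frac{2^{1-j}}\kappa,\qquad G_R\ge2\ln|\mathcal Y|.\tag{2}$$
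Fix any $0<\epsilon_0\le4\epsilon/G_{R-1}$ and put $\theta=\epsilon_0/(4\epsilon)$. For $0\le j<R$, let
$$a_j=\theta G_j/2\le1/2,\qquad k_j=\lceil10G_{j+1}/a_j^2\rceil .$$

*Seed and hint.* The seed contains $\lceil e^{2G_0}\rceil\le e^b$ independent arrays $(E_y)_{y\in\mathcal Y}$ of independent exponential variables of rate 1. It also contains independent uniform vectors $v^j_y\in\{\pm1\}^{k_j}$, one for each round $j$ and each $y$.

For a given array, put $T_y(x)=E_y/p(y|x)$. The hint is the index of the first array with $\min_yT_y(x)\le e^{-G_0}$, or a default index if there is none. All queries use the indicated array.

*Queries.* The adversary keeps a set of candidates $A_j$, starting from $A_0=\mathcal Y$. For any database $u$, give candidate $y$ the score $-\ln T_y(u)$. Let $\ell(u)$ be the candidate in $A_j$ with the highest score, with ties broken in a fixed way. Let $\Delta(u)$ be its lead over the other members of $A_j$, truncated at $G_j/2$. A sole candidate has $\Delta(u)=G_j/2$. Define
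$$f_t(u)=\Delta(u)\,v^j_{\ell(u),t}\qquad(1\le t\le k_j),$$
with $f_t=0$ if $A_j$ is empty.

In the one-bit version, observation $t$ is a sign $B_t$ with mean $\theta f_t(x)$. In the Gaussian version, $B_t=\theta f_t(x)+N(0,1)$. The adversary then sets
$$A_{j+1}=\Big\{y\in A_j:\ \sum_tv^j_{y,t}B_t\ge k_ja_j/2\Big\}.$$
At the end it outputs a member of $A_R$, or an arbitrary value if $A_R$ is empty.

*Budget.* Let $u,u'$ be adjacent, so that each score differs by at most $\epsilon$ between them. If $\ell(u)=\ell(u')$, then $|\Delta(u)-\Delta(u')|\le2\epsilon$. Otherwise, comparing the two leaders gives $\Delta(u)+\Delta(u')\le2\epsilon$. In both cases $|f_t(u)-f_t(u')|\le2\epsilon$.

Since $|\theta f_t|\le1/2$, the probabilities $(1\pm\theta f_t)/2$ change by a factor of at most $1+4\epsilon\theta\le e^{\epsilon_0}$. In either version, round $j$ therefore costs at most
$$k_j\epsilon_0^2/2\le10G_{j+1}\epsilon_0^2/a_j^2=640\,\epsilon^2G_{j+1}/G_j^2 .$$
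By (2), the total is at most $2560\epsilon^2/\kappa\le\rho$.

*Correctness.* Fix $x$. In one array, the minimum $T^*=\min_yT_y(x)$ is exponential of rate 1. It is independent of the minimizer $y^*$, which has law $p(\cdot|x)$. Given $(y^*,T^*)$, the differences $T_y(x)-T^*$ for $y\ne y^*$ are exponential with rates $p(y|x)$.

The probability that no array qualifies is at most $\exp(-e^{G_0})\le e^{-G_0}$. Condition on some array qualifying. In the selected array, $y^*$ still has law $p(\cdot|x)$, and $T^*\le e^{-G_0}$.

Consider an ideal run in which $B_t$ has mean $a_jv^j_{y^*,t}$ in every round. Conditionally on the arrays, the products $v^j_{y^*,t}B_t$ are independent, have mean $a_j$, and are sub-Gaussian with variance proxy 1. For $y\ne y^*$, the products $v^j_{y,t}B_t$ are independent and centered, with proxy at most $1+a_j^2\le5/4$. By the Chernoff bound, $y^*$ fails the test of round $j$ with probability at most
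$$e^{-k_ja_j^2/10}\le e^{-G_{j+1}},$$
and any other given $y$ passes it with at most the same probability.

Call $y\ne y^*$ a *rival* in round $j$ if $y\in A_j$ and $T_y(x)<e^{G_j/2}T^*$. The expected number of $y\ne y^*$ that satisfy this inequality is at most $e^{G_j/2-G_0}$. For $j\ge1$, each of them lies in $A_j$ with conditional probability at most $e^{-G_j}$. Hence, for each $j<R$, a rival exists with probability at most $e^{-G_j/2}$. Also, $A_R$ contains some $y\ne y^*$ with probability at most $|\mathcal Y|e^{-G_R}\le e^{-G_R/2}$.

As long as $y^*$ survives and has no rival, we have $\ell(x)=y^*$ and $\Delta(x)=G_j/2$. The real run can thus be coupled to agree with the ideal one until the first failure. It outputs $y^*$ except with probability at most
$$2\sum_{j=0}^Re^{-G_j/2}\le3e^{-b/6}.\qquad\square$$

**Example 1.** Let $p$ flip each bit independently with probability $1/200$, so that $\epsilon=\ln199$. With $R=\lceil\log_2\log_2n\rceil$ we have $z=2$. A hint of $O(1+1/\rho)$ nats then yields a guess that is correct on at least 99% of the individuals, in expectation.

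The adversary can also guess the hint. For large $n$, a Gaussian interaction with no background knowledge therefore recovers 99% of the database with probability at least $e^{-O(1+1/\rho)}$, a bound that does not depend on $n$.

### 3.2 Limits on the level of a breach

**Theorem 2.** *Let the prior be a product distribution, and let $t>0$. Under any $(b,\rho)$-attack, each individual $i$ is $(\epsilon,\delta_i)$-secure, where*
$$\epsilon=\rho+2\sqrt{\rho(b+t)},\qquad\frac1n\sum_i\delta_i\le e^{-t}+e^\epsilon\sqrt{\frac b{2n}} .$$
*If instead all the mechanisms of the attack provide $\epsilon$-DP, the conclusion holds with that $\epsilon$ and without the term $e^{-t}$.*

*Proof.* Let $P$ be the law of $(X,V)$. Let $Q$ be the law obtained when the hint is replaced by an independent uniform guess. Then $P$ is $Q$ conditioned on the guess being right. Hence $P\le e^bQ$ and $\mathrm{KL}(P\|Q)\le b$.

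Fix $i$, let $\pi$ be the law of $X_i$, and put $W=(V,X_1,\dots,X_{i-1})$. The function $(u,v)\mapsto u^{1+\lambda}v^{-\lambda}$ is jointly convex, and the prior is a product. So under $Q$ the channel from $X_i$ to $W$ satisfies (1). By convexity again, the bound (1) holds in both directions between $Q_{X_iW}$ and $\pi\otimes Q_W$.

Let $r(a,w)=Q(X_i=a|W=w)/\pi(a)$. Markov's inequality with $\lambda=\sqrt{(b+t)/\rho}$ gives
$$Q(r>e^\epsilon)\le e^{-b-t},\qquad(\pi\otimes Q_W)(r<e^{-\epsilon})\le e^{-b-t}.$$
Since $P\le e^bQ$, both probabilities are at most $e^{-t}$ when $Q$ is replaced by $P$.

Let $\tilde P=r\cdot(\pi\otimes P_W)$. This law draws $W$ from $P$ and then $X_i$ from $Q(\cdot|W)$. Let $\tau_i$ be its total variation distance from $P_{X_iW}$. By the chain rule, the divergences $\mathrm{KL}(P_{X_iW}\|\tilde P)$ sum over $i$ to at most $b$. Pinsker's inequality then gives $\frac1n\sum_i\tau_i\le\sqrt{b/(2n)}$.

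For every event $E$,
$$P(E)\le e^{-t}+\tau_i+\tilde P(E,\ r\le e^\epsilon)\le e^{-t}+\tau_i+e^\epsilon(\pi\otimes P_W)(E),$$
$$(\pi\otimes P_W)(E)\le e^{-t}+e^\epsilon\tilde P(E)\le e^{-t}+e^\epsilon\tau_i+e^\epsilon P(E).$$
Restricting to events about $(X_i,V)$ proves the first claim. Under $\epsilon$-DP we always have $e^{-\epsilon}\le r\le e^\epsilon$, which gives the second. $\square$

The *error rate* of an attack is the expected fraction of bits that it guesses wrongly when $X$ is uniform.

**Corollary 1.** *Let $0<\rho,\gamma\le1/100$, and let $n$ be large enough in terms of $\rho$ and $\gamma$. The hint length needed for a $(b,\rho)$-attack to have error rate at most $\gamma$ is $\Theta(\ln^2(1/\gamma)/\rho)$, with absolute constants.*

*Proof.* For the upper bound, apply Theorem 1 to independent bit flips of probability $\gamma/2$, with enough rounds that $z=2$. Take $b=16000(1+\ln^2(2/\gamma)/\rho)$, so that $3e^{-b/6}\le\gamma/2$.

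For the lower bound we may assume $b\le\ln^2(1/\gamma)/\rho$, so that $\sqrt{b/(2n)}\le\gamma$ for large $n$. A wrong guess of $X_i$ has probability $1/2$ under $P^\perp$. Theorem 2 with $t=\ln4$, averaged over $i$, gives $1/2\le1/4+2\gamma e^\epsilon$. Thus $\epsilon\ge\frac12\ln(1/\gamma)$. Since $\epsilon\le\frac14+2\sqrt{\rho b}$, we obtain $b\ge\ln^2(1/\gamma)/(25\rho)$. $\square$

## 4 Adaptive vs. independent observations

For a fixed pair of adjacent databases, the worst composition of $\epsilon_0$-DP observations is non-adaptive [12]. With a hint, the number of rounds becomes decisive. We show that the dependence on $R$ in Theorem 1 is optimal for Gaussian rounds and weak batches.

The key fact is that a round on $x$ can be simulated from a private observation of a nearby database $x'$ and a small correction.

**Lemma 1.** *Consider a Gaussian round or a weak batch of cost at most $\rho_0$. Given $x,x'$, one can draw independent variables $Y',W$ with the following properties.*

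1. *The law of $Y'$ depends only on $x'$, and its laws at adjacent databases have relative entropy at most $24\rho_0$.*
2. *The law of $W$ has relative entropy at most $14\rho_0\,d(x,x')^2$ with respect to a law that does not depend on $x,x'$.*
3. *A randomized function of $(Y',W)$, not depending on $x,x'$, has the law of the round on input $x$.*

*Proof.* For a Gaussian round, take
$$Y'=F(x')+N(0,\mathrm{Id}/2),\qquad W=F(x)-F(x')+N(0,\mathrm{Id}/2),$$
and output their sum. Both bounds hold with constant 2.

For a batch, treat each observation separately. Put $p_0=p(\cdot|0^n)$ and $r_x=p(\cdot|x)/p_0$. Weakness gives
$$e^{-1/4}\le r_x\le e^{1/4},\qquad|r_x-r_{x'}|\le e^{1/4}\epsilon_0\,d(x,x')<1/2 .$$
Draw $Y'$ from $p_0(2r_{x'}-1)$ and $W$ from $p_0(1+2r_x-2r_{x'})$. Both are probability distributions, and choosing between $Y'$ and $W$ with a fair coin gives $p_0r_x$.

Bounding relative entropy by $\chi^2$-divergence gives $4e^{1/2}\epsilon_0^2/(2e^{-1/4}-1)\le12\epsilon_0^2$ in item 1. In item 2, with reference law $p_0$, it gives $4e^{1/2}\epsilon_0^2d(x,x')^2\le7\epsilon_0^2d(x,x')^2$. Now sum over the batch. $\square$

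**Theorem 3.** *Let $X$ be uniform. Consider an $R$-round $(b,\rho)$-attack whose rounds are Gaussian or weak batches. If $m=\lfloor n^{2^{-R}}\rfloor\ge2$, then*
$$I(X;V)\le n\left(40\rho+\frac{b+3\ln(em)}m\right).$$

*Proof.* Let $V_j$ be the view after $j$ rounds, with $V_0=(\omega,S)$. For an independent uniform set $D$ of $d$ coordinates, define
$$\psi_j(d)=\tfrac1d\,I(X_D;V_j\mid X_{D^c},D).$$
Let $\iota_j(l)$ be the average of $I(X_i;V_j|X_T)$ over all $i$ and all sets $T$ of $n-1-l$ other coordinates. The bits are independent, so $I(X_i;V_j|X_T)=I(X_i;V_j,X_T)$ increases with $T$. Hence $\iota_j$ is non-increasing.

By the chain rule, $\psi_j(d)$ is the average of $\iota_j(0),\dots,\iota_j(d-1)$. So $\psi_j$ is non-increasing and $\iota_j(d)\le\psi_j(d)$. Also, $\psi_0(d)\le b/d$.

We claim that, for $2\le d\le\sqrt n$,
$$\psi_j(d^2)\le\psi_{j-1}(d)+38\rho_j+\frac{\ln(ed)}d.\tag{3}$$
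Choose a uniform set $D'$ of $d^2$ coordinates, and a uniform subset $D\subset D'$ of size $d$. Obtain $X'$ from $X$ by resampling the bits in $D$. Then $X'$ is uniform and independent of $(D',D)$.

Given $V_{j-1}$, generate round $j$ from $(X,X')$ as in Lemma 1. Write $K=(D',X_{D'^c})$, and note that $X$ and $X'$ agree outside $D'$. Data processing and the chain rule give
$$\begin{aligned}d^2\psi_j(d^2)\le{}&I(X';V_{j-1},Y'\mid K)+I(X;V_{j-1},Y'\mid X',K)\\&+I(X,X';W\mid V_{j-1},Y',K).\end{aligned}$$

The third term is at most $14\rho_jd^2$, by Lemma 1. The second is at most
$$H(X|X',D')\le\ln\sum_{l\le d}\binom{d^2}l\le d\ln(ed).$$

The bits of $X'$ are independent. The first term is therefore at most $d^2$ times
$$I(X'_i;V_{j-1}\mid X'_{-i},D',i)+I(X'_i;Y'\mid V_{j-1},X'_{-i},D',i),$$
where $i$ is uniform in $D'$ and $X'_{-i}$ omits coordinate $i$. The second summand is at most $24\rho_j$, by Lemma 1.

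In the first summand, conditioning also on $D$ cannot decrease the information, because $D$ is independent of $X'$ given $(D',i)$. After this conditioning, the information is zero when $i\in D$, and it averages to $\iota_{j-1}(d)\le\psi_{j-1}(d)$ when $i\notin D$. This proves (3).

Apply (3) with $d=m,m^2,m^4,\dots$ in successive rounds. Since $m^{2^R}\le n$, we have $I(X;V)=n\psi_R(n)\le n\psi_R(m^{2^R})$. The last terms in (3) sum to at most
$$\frac{\ln(em)}m\sum_{j\ge0}2^jm^{1-2^j}\le\frac{3\ln(em)}m.\qquad\square$$

**Corollary 2.** *Let $0<\rho\le1/100$. Let $b_R$ be the hint length needed for error rate at most $1/100$, using $R$ Gaussian rounds or weak batches with budget $\rho$. There are absolute constants $c,C>0$ such that*
$$c\,n^{2^{-R}}-C\le b_R\le C\,n^{2^{-R}}/\rho .$$

*Proof.* The upper bound is Theorem 1 applied to the mechanism of Example 1. For the lower bound, Fano's inequality on each bit gives $I(X;V)\ge0.63n$. If $m\ge2$, Theorem 3 yields $b\ge0.23m-3\ln(em)$. If $m<2$, the bound is trivial for suitable $C$. $\square$

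## 5 Asymptotic leakage of the whole database

Let $P_{succ}(n,b,\rho)$ be the supremum, over all $(b,\rho)$-attacks, of the probability of guessing a uniform $X$ exactly. Thus $-\ln P_{succ}$ is the least conditional min-entropy that the view can leave. Throughout this section, $L=\ln n$.

### 5.1 The exact threshold

**Theorem 4.** *Fix $\rho>0$ and $\beta\ge0$, and let $b=\beta L^2/\rho$. As $n\to\infty$,*
$$-\ln P_{succ}(n,b,\rho)=\Big(\big(\tfrac12-\beta\big)_+^2+o(1)\Big)\frac{L^2}\rho .$$
*If $\beta>1/2$, then $P_{succ}(n,b,\rho)\to1$.*

*Proof of the upper bound on $P_{succ}$.* We may assume $\beta<1/2$. Fix $0<\sigma<(\frac12-\beta)^2$ and put $h=\sigma L^2/\rho$. Suppose that an attack succeeds with probability at least $e^{-h}$, with $n$ large.

Fix a seed that achieves this probability. Discard the databases on which the success probability is below $e^{-h}/2$, and choose the hint value that contributes most to the remaining success. We obtain a $\rho$-zCDP mechanism $p$ with outputs in $\mathcal X$, and a set $\mathcal C$, such that
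$$p(c|c)\ge e^{-h}/2\quad(c\in\mathcal C),\qquad Z=\sum_{c\in\mathcal C}p(c|c)\ge2^{n-1}e^{-h-b}.$$

Draw $c\in\mathcal C$ with probability $p(c|c)/Z$. Flip distinct uniformly random coordinates $i_1,i_2,\dots$ of $c$, and let $x_d$ be the result of $d$ flips. Put
$$g_d=-\mathbb E\ln p(c|x_d).$$
Then $g_0\le h+\ln2$. Moreover,
$$H(c)=\ln Z+g_0\ge n\ln2-b',\qquad\text{where }b'=b+h+\ln2-g_0\ge0 .$$

Let $B_d=g_d-H(c\mid x_d,i_{d+1})$. This is the expected relative entropy of the law of $c$ given $(x_d,i_{d+1})$ with respect to $p(\cdot|x_d)$. In particular $0\le B_d\le g_d$.

Apply the inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|q)+\ln\mathbb E_qe^f$ to these two laws, with $f(y)=\lambda\ln[p(y|x_d)/p(y|x_{d+1})]$. By (1), we get $g_{d+1}-g_d\le B_d/\lambda+\rho(1+\lambda)$. Optimizing over $\lambda$ gives
$$g_{d+1}-g_d\le\rho+2\sqrt{\rho B_d}.\tag{4}$$

We use (4) in two ways. First, $B_d\le g_d$ implies
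$$\sqrt{g_d}\le\sqrt{g_0}+d\sqrt\rho.\tag{5}$$
Second, $H(c,x_d,i_{d+1})=H(c)+\ln\binom nd+\ln(n-d)$, whereas $H(x_d,i_{d+1})\le n\ln2+\ln n$. Therefore
$$0\le B_d\le u_d,\qquad\text{where }u_d=g_d+b'-\ln\binom{n-1}d .$$
For $d\le L^3$, the increments of $\ln\binom{n-1}d$ are at least $L'=L-4\ln L$. In this range, (4) gives
$$u_{d+1}-u_d\le\rho+2\sqrt{\rho u_d}-L'.\tag{6}$$

Let $d_0=\lceil b'/L'\rceil=O(L)$, so that $u_{d_0}\le g_{d_0}$. Write $g_0=\tau L^2/\rho$, where $\tau\le\sigma+o(1)<1/4$. The function $\sqrt\tau-\tau$ increases on $[0,1/4]$, so (5) yields
$$2\sqrt{\rho u_{d_0}}\le\big(2\sqrt\tau+2(\beta+\sigma-\tau)+o(1)\big)L\le\big(2\sqrt\sigma+2\beta+o(1)\big)L .$$
Since $2\sqrt\sigma+2\beta<1$, the right side of (6) is at most $-1$ at $d=d_0$. By induction it remains so up to $L^3$. But $u_{d_0}=O(L^2)$, so $u_d$ becomes negative, a contradiction.

*Proof of the lower bound on $P_{succ}$.* Fix $0<\rho'<\rho''<\rho$ and $0<\eta<\alpha$. Put $\mu=\sqrt{2\rho'}$, $r=\lfloor\alpha L\rfloor$ and $t=\lfloor\eta L\rfloor$. Let $a$ be either $\ln L$, or $-\xi L$ for a constant $\xi\ge0$. The parameters will be chosen so that, for large $n$,
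$$\mu(\mu r-a)\ge L.\tag{7}$$

*The hint.* Color the databases greedily so that distinct databases at distance at most $2t+1$ get different colors. This takes at most $(n+1)^{2t+1}$ colors.

Also hash the databases into $n^r$ classes so that, for all $x$ and $d$, each class has at most $n^{2+(d-r)_+}$ members at distance $d$ from $x$. A random hash has this property. Indeed, each count is binomial with mean at most $n^{d-r}$, and exceeds its bound with probability at most $2^{-n^2}$. There are only $2^n(n+1)n^r$ counts.

The hint is the pair of color and hash value. Its length is at most $(\alpha+2\eta+o(1))L^2$.

*The mechanism.* Let $\mathcal C$ be the set of databases with the given hint. On input $x$, output each $c\in\mathcal C$ with probability $w(d(x,c))$, and output $\bot$ otherwise, where
$$w(d)=\Phi(-z_d)\,n^{-(d-r)_+},\qquad z_d=\mu\min\{d,r\}-a .$$
The true database is output with probability $\Phi(a)$. We check that, for large $n$, these are probability distributions and satisfy (1).

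*Distant outputs.* For $d\ge t$ we have $z_d=\Omega(L)$, and the total mass at distance $d$ is at most $n^2e^{-z_d^2/2}$. Thus, on any input, the outputs at distance at least $t$ have mass at most $\zeta=e^{-\Omega(L^2)}$.

For these $d$ we also have $\ln(w(d)/w(d+1))\le\mu z_d+O(1)$. For $d<r$ this follows from $\Phi'(z)/\Phi(-z)\le z+1/z$, and for $d\ge r$ it follows from (7).

Choose constants $\mu<\mu_1<\mu_2=\sqrt{2\rho''}$. For large $n$, the log-ratio is at most $\mu_1z_d$, and the mass at distance $d$ is at most $n^{-2}\exp(-\mu_1^2z_d^2/(2\mu_2^2))$. Fix adjacent $x,x'$. Since $w$ is decreasing, the outputs at distance $d\ge t$ from $x$ contribute at most
$$n^{-2}\exp\Big(\lambda\mu_1z_d-\frac{\mu_1^2z_d^2}{2\mu_2^2}\Big)\le n^{-2}e^{\rho''\lambda^2}$$
to the sum in (1).

*The remaining outputs.* At most one $c_0\in\mathcal C$ lies within distance $t$ of $x$. Let $q,q'$ be its probabilities on inputs $x,x'$, and take both to be zero if there is no such $c_0$. If $c_0$ exists, the Bernoulli laws with parameters $q,q'$ arise by thresholding two unit Gaussians whose means differ by $\mu$. So in either case these laws satisfy (1) with $\rho'$.

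All other members of $\mathcal C$ are at distance at least $t$ from both inputs. Also $1-q'\ge\Phi(-\ln L)\ge n\zeta$. It follows that
$$p(\bot|x)\le1-q,\qquad p(\bot|x')\ge1-q'-\zeta\ge(1-1/n)(1-q')>0 .$$
In particular, the mechanism is well defined.

Let $\Lambda(\lambda)$ be the logarithm of the sum in (1). For large $n$ and all $\lambda>0$, we have shown that
$$e^{\Lambda(\lambda)}\le(1-1/n)^{-\lambda}e^{\rho'\lambda(1+\lambda)}+\tfrac2ne^{\rho''\lambda^2}\le(1+\tfrac2n)\,e^{\rho''\lambda(1+\lambda)} .$$
Fix $\lambda_0>0$ with $\rho''(1+\lambda_0)<\rho$. For large $n$, this bound gives (1) for all $\lambda\ge\lambda_0$, and it also gives $\Lambda(\lambda_0)\le\rho\lambda_0$. Since $\Lambda$ is convex and $\Lambda(0)=0$, we get $\Lambda(\lambda)\le\rho\lambda$ for $\lambda\le\lambda_0$. So the mechanism provides $\rho$-zCDP.

*Choice of parameters.* If $\beta>1/2$, take $a=\ln L$, and choose $\rho',\alpha,\eta$ with $2\rho'\alpha>1$ and $\alpha+2\eta<\beta/\rho$. Then (7) holds, the hint fits in $b$ nats, and $\Phi(a)\to1$.

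If $\beta\le1/2$, take $\alpha=\beta/\rho+2\eta$ and $a=-\xi L$, with $\xi=(1-2\rho'\beta/\rho)/\mu$. Again (7) holds. The hint is now too long by at most $(4\eta+o(1))L^2$ nats. Divide its values into $\lfloor e^b\rfloor$ nearly equal groups, send only the group, and use the seed to guess the value within it. The success probability is at least
$$\exp\big(-(\xi^2/2+4\eta+o(1))L^2\big).$$
As $\eta\to0$ and $\rho'\to\rho$, the coefficient of $L^2$ tends to $(\frac12-\beta)^2/\rho$. $\square$

**Remark 1.** Take $b=0$ and the uniform prior. An $\epsilon$-DP mechanism leaves at least $n\ln(1+e^{-\epsilon})$ nats of min-entropy, and this is tight [1]. By Theorem 4, the corresponding value for $\rho$-zCDP is only $(1+o(1))\ln^2n/(4\rho)$. The hint needed to make recovery almost certain is twice this value.

### 5.2 An efficient attack

The mechanism above is not built from rounds. At the price of a constant factor in the hint, explicit Gaussian queries suffice.

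**Proposition 1.** *For $0<\rho\le1$, there is a $(b,\rho)$-attack with $b=O(\ln^2n/\rho)$ and $O(\ln n)$ Gaussian rounds that recovers every database with probability $1-o(1)$. The hint, the queries and the decoding are computable in time polynomial in $n$.*

*Proof.* Let $m=\lceil\log_2(n+1)\rceil$, and choose distinct nonzero $\alpha_1,\dots,\alpha_n\in\mathbb F_{2^m}$. Define the BCH syndrome
$$\mathrm{syn}_t(x)=\Big(\sum_ix_i\alpha_i^j\Big)_{1\le j\le2t},$$
which has $2tm$ bits. A vector of weight at most $t$ is determined by its syndrome, and can be found from it in polynomial time [16]. If $2t\ge n$, the syndrome determines every $x$ by linear algebra.

We also use binary codes of constant rate that can be encoded, and decoded from a fixed fraction $\delta_0>0$ of errors, in polynomial time [18].

Suppose the adversary knows $\mathrm{syn}_t(X)$. For an input $x$, let $c(x)$ be the database with this syndrome within distance $t$ of $x$, if there is one. Put $\Delta(x)=t-d(x,c(x))$. Let $v(x)\in\{\pm1\}^{\Theta(tm)}$ be the encoding of $\mathrm{syn}_{2t}(c(x))$. Run the Gaussian round with
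$$F(x)=(A/t)\,\Delta(x)\,v(x),$$
where $A$ is a constant with $\Phi(-A)\le\delta_0/2$, and $F(x)=0$ if $c(x)$ does not exist.

If $\Delta(x)>0$, every neighbor $x'$ of $x$ has $c(x')=c(x)$. Hence each coordinate of $F$ changes by at most $A/t$ between adjacent inputs, and the round costs $O(m/t)$.

On the true database, $c(X)=X$ and $\Delta(X)=t$. The signs of the output therefore differ from $v(X)$ independently, each with probability at most $\delta_0/2$. Decoding gives $\mathrm{syn}_{2t}(X)$, except with probability $e^{-\Omega(tm)}$.

Take $\mathrm{syn}_{t_0}(X)$ as the hint, with $t_0=\min\{n,\lceil Cm/\rho\rceil\}$, and double $t$ while $2t<n$. If any round is needed, the costs sum to $O(m/t_0)$, which is at most $\rho$ for a large enough constant $C$. The failure probabilities sum to $o(1)$. $\square$

## 6 Conclusion and further work

We have quantified how much background knowledge repeated private observations can withstand. Under product priors, a pure DP guarantee for the typical individual survives any hint of sublinear length. A guarantee obtained by adding squared privacy parameters can be destroyed by a hint of constant length. For uniform databases and small budgets, we have found the order of the hint needed as a function of the error rate and, for Gaussian rounds and weak batches, of the number of rounds. For exact recovery under zCDP, we have found the sharp threshold.

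Three questions remain. We do not know whether Gaussian rounds alone attain the constant $1/2$ of Theorem 4. We do not know whether Theorem 3 extends to batches that are not weak. Finally, our constant-length hints use exponential-time queries, and it would be useful to know whether efficient queries, or just linear ones, can exploit them.
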